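\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[toc,page]{appendix}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{Proposition}{Proposition}

\begin{document}

\title{Careerists and Transparency:\\ A Short Proof, with Corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{liu2020} studies how much a principal should observe when a careerist both chooses and implements a reform. We give a short, self-contained proof of that paper's equilibrium and welfare results, and correct them where they fail as printed. We keep Liu's parameter assumptions and solution concept: equilibria are refined by divinity, some reform takes place, and retention is a pure function of the principal's posterior. Retention rewards success exactly when outcomes are visible and effort is hidden, and observing the policy choice alone is worst for the principal. The proof finds the retention rule first, which removes the original case analysis over the types who might reform.
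\end{abstract}

\section{Introduction}

An official who wants to keep his job attends to what his superior can see. If she sees only that a pilot program was announced, an announcement may be all she gets. If she sees whether the program worked, he has a reason to make it work. If she also sees how hard he tried, she may judge him on effort and excuse the result.

\citet{liu2020} models these three situations as \textit{Non-Transparency}, \textit{Semi-Transparency} and \textit{Full-Transparency}. The main result, Propositions 1--4 of that paper, describes the equilibria in each situation and ranks them for the principal. The only proof we know is Liu's.\footnote{The paper revises the first chapter of \citet{liu2021}. We do not revisit its applications (Propositions 5 and 6) or its extensions.} In the two harder environments, it considers in turn equilibria where one, two, three or all four types of the agent reform. Several of these cases split further, and off-path beliefs are computed repeatedly. We ask whether this enumeration is needed.

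Two changes remove it. First, we determine the retention rule before asking who reforms. The status quo must be punished, or nobody would reform. With hidden effort, failure must be punished too, since otherwise the noncongruent agent would always fail. With visible effort, success and failure cannot be treated differently on the path. Once the rule is known, the agent maximizes a quadratic. Second, we support Liu's equilibria in all three environments with one off-path belief, namely that the deviator is noncongruent. Checking this belief requires comparing only two types.

Under Liu's assumptions and solution concept (Sections \ref{sec:assume} and \ref{sec:def}), we obtain the following for every equilibrium with some reform. Under \textit{Semi-Transparency}, the agent is retained exactly when his reform succeeds. In the other two environments, every reformer is retained on the path. \textit{Non-Transparency} gives the principal strictly the lowest welfare, and explicit formulas rank the other two environments.

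Three of the original statements need repair. Uniqueness under \textit{Semi-Transparency} fails on one boundary of the parameter set. The separating equilibrium under \textit{Full-Transparency} exists only when the effort it requires is at most one. Finally, Liu's conditions for \textit{Full-Transparency} to be preferred are sufficient, but they are not necessary as claimed. We prove the corrected statements. Appendix \ref{app:rob} documents each difference, and also gives equilibria that the original case analysis overlooks.

The model belongs to the literature on pandering \citep{maskin2004,fox2007} and on the costs of transparency \citep{prat2005,fox2012}. Our argument reuses several of Liu's observations, all of which we prove again: reform is unattractive without a career reward, three of the four types have the same preferences, and an unexpected success points to the congruent type who has seen a good state. In particular, our argument against forgiving failure under \textit{Semi-Transparency} is a shortened form of the last of Liu's four cases, placed so that the other three are not needed.

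Our treatment of beliefs follows standard reasoning in signaling games \citep{banks1987,cho1987}. The separating equilibrium is the least-cost outcome of \citet{riley1979}, and attributing downward deviations to the less motivated type is the single-crossing argument of \citet{cho1990}. No theorem from these papers is used in the proofs.

\section{Model}

\subsection{Policy setting}
The model is that of \citet{liu2020}. An agent (he) either keeps the status quo $q$ or undertakes a reform $r$ with effort $e\in[0,1]$, at cost $e^2/\lambda$. The state $\omega$ is good ($G$) with probability $\phi\in(0,1)$ and bad ($B$) otherwise. A reform succeeds ($S$) with probability $e$ in the good state and never in the bad state. Otherwise it fails ($F$).

\subsection{Strategies}
Independently of the state, the agent is congruent ($t=C$) with probability $\pi\in(0,1)$ and noncongruent ($t=N$) otherwise. His type is the pair $(t,\omega)$, and we write $H$ for $(C,G)$. Each type chooses a probability $\kappa_{t\omega}$ of reforming and one effort level to use if he reforms.

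The principal (she) retains the agent or replaces him with a newcomer who is congruent with probability $\pi$. As in \citet[Sections 2.2 and 3.1]{liu2020}, her decision is a pure function of her posterior $\mu$ that the agent is congruent.

\subsection{Payoffs}
The principal and the congruent agent get $v$ from success, $-v$ from failure and $0$ from the status quo. The noncongruent agent gets $-v$ from any reform and $0$ from the status quo. The agent also bears the effort cost and gets $R$ if retained. The principal gets a further $\alpha$ if the final officeholder is congruent. The parameters $\lambda,v,R,\alpha$ are positive.

\subsection{Information structures}
The principal always observes the policy choice. Under \textit{Non-Transparency} ($NT$) she observes nothing else. Under \textit{Semi-Transparency} ($ST$) she also observes the outcome. Under \textit{Full-Transparency} ($FT$) she observes both effort and outcome.

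\subsection{Timing of interactions}
The agent privately learns his type and acts. The outcome is realized, the principal receives her observation $z$, and she decides on retention.

\subsection{Interpretation}\label{sec:assume}
It helps to express the parameters as effort levels. Put
\[
a=\lambda v,\qquad b=\lambda R/2,\qquad s=\sqrt{2b-a}=\sqrt{\lambda(R-v)}.
\]
Liu assumes $\lambda(v+R/2)\le1$ and $R\ge\max\{2\sqrt{v/\lambda},v\}$, and so do we throughout. Thus $a+b\le1$ and $a\le b^2$. It follows that $a<b<1$ and $s^2>b>b^2$, so
\begin{equation}\label{eq:order}
0<a<b<\min\{s,1\}.
\end{equation}

We multiply the agent's payoffs by $\lambda$. If he is retained with probability $p$, the status quo pays $2bp$ and a reform pays
\begin{equation}\label{eq:pay}
2bp-a-e^2+2ae\cdot\mathbf 1\{\text{his type is }H\}.
\end{equation}
A reform with certain retention therefore pays
\[
f(e)=s^2-e^2+2ae
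\]
to $H$ and $s^2-e^2$ to everyone else. So $a$ is the effort that $H$ prefers when his job is safe, and $s$ is the most that another type would supply to keep his job.

\section{Analysis}

\subsection{Definitions}\label{sec:def}
Let $P_t(z)$ be the equilibrium probability of observation $z$ given $t$, and let
\[
D(z)=P_C(z)-P_N(z).
\]
Finitely many observations are on the path, and $D$ sums to zero over them. By Bayes' rule, $\mu(z)-\pi$ has the sign of $D(z)$. We call $z$ \textit{good}, \textit{neutral} or \textit{bad} news as $D(z)$ is positive, zero or negative. The principal retains after good news and replaces after bad news. Since her decision depends only on $\mu$, she treats all neutral news alike.

Liu refines perfect Bayesian equilibrium by universal divinity \citep{banks1987}, applied by comparing the retention probabilities at which different types would deviate. We state this test in terms of observations, so that it also covers hidden effort. Suppose the principal keeps her on-path decisions but retains with probability $p$ after every off-path observation. A type is \textit{willing} to produce an off-path $z$ at $p$ if he has an action that yields $z$ with positive probability and pays at least his equilibrium payoff. His \textit{threshold} is the infimum of such $p\in[0,1]$, or $\infty$ if there is none. A belief after $z$ is \textit{admissible} if it is concentrated on types with the lowest threshold.

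By \textit{equilibrium} we mean a perfect Bayesian equilibrium with admissible beliefs in which reform has positive probability. Like Liu, we thus set aside total inaction. Uniqueness refers to behavior on the path.

\subsection{Equilibria}

\begin{Proposition}[Non-Transparency]\label{P:NT}
Under $NT$ there is a unique equilibrium. Every type reforms and is retained. Type $H$ exerts effort $a$, and the other types exert none.
\end{Proposition}

The principal can reward only the decision to reform. Career concerns therefore add nothing to effort.

\begin{Proposition}[Semi-Transparency]\label{P:ST}
Under $ST$ the equilibria are exactly the following. The principal retains if and only if a reform succeeds. Both bad-state types keep the status quo, and $H$ reforms with effort $a+b$. Type $(N,G)$ reforms with probability $\kappa$ and effort $b$, where
\[
\kappa=1\ \text{ if } a<b^2,\qquad \kappa\in\Big[1-\frac{a}{1-b},\,1\Big]\ \text{ if } a=b^2.
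\]
In particular, the equilibrium is unique when $R>2\sqrt{v/\lambda}$.
\end{Proposition}

The case $\kappa=1$ is Liu's \textit{responsive} equilibrium. Tying the job to success adds $b$ to the effort of each good-state type.

\begin{Proposition}[Full-Transparency]\label{P:FT}
Under $FT$:
\begin{enumerate}
\item For every $e^*\in[a,\min\{s,1\}]$ there is an \emph{unresponsive} equilibrium, in which all types reform with effort $e^*$. If $s\le1$, there is also a \emph{semi-responsive} equilibrium, in which $H$ reforms with effort $e^*=s$ and the other types keep the status quo.
\item In every equilibrium, the status quo leads to replacement and every reformer is retained on the path. Type $H$ reforms for sure, and all good-state reforms use the same effort $e^*\in[a,\min\{s,1\}]$. If $e^*<s$, every type reforms for sure.
\end{enumerate}
\end{Proposition}

Visible effort acts as the price of retention. Everyone pays when that price is below $s$, so the principal can screen only when it equals $s$.

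\subsection{Welfare Comparison}
Let $\rho_t$ be the retention probability of an agent with congruence $t$, and let $\Delta=\rho_C-\rho_N$. The final officeholder is congruent with probability
\[
\pi\rho_C+\pi\big[1-\pi\rho_C-(1-\pi)\rho_N\big]=\pi+\pi(1-\pi)\Delta.
\]
The principal's expected payoff is therefore $\alpha\pi+vw$, where
\begin{equation}\label{eq:w}
w=2\Pr(\text{success})-\Pr(\text{reform})+\beta\Delta,
\qquad \beta=\frac{\alpha\pi(1-\pi)}{v}.
\end{equation}
Substituting the behavior in Propositions \ref{P:NT}--\ref{P:FT} gives the welfare of every equilibrium:
\begin{align*}
w^{NT}&=2\pi\phi a-1,\\
w^{ST}&=\phi\big[\pi(2a+2b-1)+(1-\pi)\kappa(2b-1)+\beta(a+b-\kappa b)\big],\\
w^{FT}&=\phi(2e^*-1)\big[\pi+(1-\pi)\kappa_{NG}\big]-(1-\phi)\big[\pi\kappa_{CB}+(1-\pi)\kappa_{NB}\big]\\
&\qquad+\beta\big[\phi(1-\kappa_{NG})+(1-\phi)(\kappa_{CB}-\kappa_{NB})\big].
\end{align*}
Liu's comparison uses a restriction called \textit{Condition M}. It is equivalent to $s>a+b$, as we check in the proof.

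\begin{Proposition}[Comparison of information structures]\label{P:W}
Every equilibrium under $ST$ or $FT$ gives the principal strictly more than the equilibrium under $NT$. Relative to the responsive equilibrium under $ST$:
\begin{enumerate}
\item For $s\le1$, she strictly prefers the semi-responsive equilibrium under $FT$ if and only if
\begin{equation}\label{eq:SS}
2\pi(s-a-b)+(1-\pi)(1-2b)+\beta(1-a)>0.
\end{equation}
This holds if $\alpha$ is large, or if Condition M holds and $\pi$ is close to $1$.
\item She strictly prefers the unresponsive equilibrium with effort $e^*$ if and only if
\begin{equation}\label{eq:US}
2\phi(e^*-b-\pi a)-(1-\phi)-\beta\phi a>0.
\end{equation}
This holds if Condition M holds, $e^*$ is close to $s$, $\phi$ is close to $1$ and $\alpha$ is small.
\end{enumerate}
In each case she strictly prefers $ST$ exactly when the inequality is reversed.
\end{Proposition}

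The three terms in \eqref{eq:SS} measure the change in the effort of $H$, the disappearance of reforms by $(N,G)$, and the gain in selection. Those in \eqref{eq:US} measure the change in effort on good reforms, the cost of bad reforms, and the loss of selection.

\subsection{Policy implications}
Propositions \ref{P:NT}--\ref{P:FT} yield Liu's central lesson. Among the three environments, only \textit{Semi-Transparency} lets the principal make a reformer's job depend on his results in equilibrium. Proposition \ref{P:W} shows that she need not prefer this arrangement, since a visible effort standard can extract more work or screen better.

\section{Conclusion}
Liu's results can be proved without listing which types reform. In each environment a short argument fixes the retention rule, behavior follows from a quadratic payoff, and welfare follows from the identity \eqref{eq:w}. The same route gives the exact conditions for uniqueness under \textit{Semi-Transparency}, for the separating equilibrium to exist, and for the principal to prefer either of Liu's \textit{Full-Transparency} equilibria.

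\renewcommand\refname{Reference}
\begin{appendices}

\section{Omitted Proofs}

\subsection{Preliminary}
Write $U_H$ and $U_{NG}$ for the equilibrium payoffs of the good-state types. The two bad-state types face the same problem, and $U_B$ denotes their common payoff.

\begin{lemma}\label{L:q}
In every equilibrium the status quo leads to replacement, and so pays $0$. No type chooses a reform after which he is sure to be replaced.
\end{lemma}
\begin{proof}
By \eqref{eq:pay}, a reform pays at most $2bp+a^2-a<2bp$. If the status quo led to retention, it would pay $2b$ and nobody would reform. It therefore pays $0$, which is more than any reform with $p=0$.
\end{proof}

\begin{lemma}\label{L:belief}
Let $z$ be off the path.
\begin{enumerate}
\item[(i)] If at $p=1$ type $H$, and no other type, strictly gains from an action that can produce $z$, then $z$ leads to retention.
\item[(ii)] If $(N,G)$ is willing to produce $z$ whenever $H$ is, then $\mu(z)=0$ is admissible.
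\end{enumerate}
\end{lemma}
\begin{proof}
(i) The payoff from an action that can produce $z$ is continuous and strictly increasing in $p$. So $H$ alone has a threshold below $1$, and $\mu(z)=1$. (ii) The bad-state types have equal thresholds, and the threshold of $(N,G)$ is at most that of $H$. Hence a noncongruent type attains the minimum.
\end{proof}

In all the constructions in this appendix, the principal believes $\mu=0$ and replaces after every off-path observation.

\subsection{Proof of Proposition \ref{P:NT}}
\textbf{Existence.} Let the principal retain after reform only. Reform pays $f(e)$ to $H$ and $s^2-e^2$ to the others, so the stated actions are the unique best replies. Reform is then neutral news, and retention is optimal. The status quo pays all types equally and $U_H>U_{NG}$, so Lemma \ref{L:belief}(ii) applies to it.

\medskip\noindent\textbf{Uniqueness.} Lemma \ref{L:q} allows no other retention rule.\qed

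\subsection{Proof of Proposition \ref{P:ST}}
\textbf{Existence.} Let the principal retain after success only. A bad-state reform has a negative payoff. A reform pays $2(a+b)e-e^2-a$ to $H$, with maximum $(a+b)^2-a>0$ at $e=a+b$. It pays $2be-e^2-a$ to $(N,G)$, with maximum $b^2-a\ge0$ at $e=b$. This determines all best replies, except that $\kappa$ is free when $a=b^2$. They give
\[
D(S)=\phi(a+b-\kappa b)>0,\qquad D(q)=-\phi(1-\kappa)\le0,
\]
\[
D(F)=\phi\big[1-a-b-\kappa(1-b)\big].
\]
With replacement after neutral news, the rule is optimal exactly when $D(F)\le0$, that is, when $\kappa\ge1-a/(1-b)$. All observations are on the path unless $\kappa=0$ and $a+b=1$. In that case failure is off the path, but the indifferent type $(N,G)$ is willing to produce it at every $p$, so Lemma \ref{L:belief}(ii) applies.

\medskip\noindent\textbf{Uniqueness.} By Lemma \ref{L:q}, any other equilibrium rule retains after failure. Reform with zero effort then pays $s^2>0$, and it is the unique best reply of every type except $H$. Thus $P_N(F)=1$. Failure cannot be bad news, so $P_C(F)=1$ too. Hence $H$ exerts zero effort, $U_H=s^2$, and success is off the path. At $p=1$, effort $a$ would pay $s^2+a^2$ to $H$, while no other type can earn more than $s^2$. By Lemma \ref{L:belief}(i), success leads to retention. Then $H$ gains by deviating to $a$, a contradiction.\qed

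\subsection{Proof of Proposition \ref{P:FT}}
\textbf{Existence.} Take either profile in part 1, and let the principal retain when $\mu\ge\pi$. In the unresponsive profile all on-path news is neutral. In the semi-responsive profile reform is good news and the status quo is bad news. So she retains exactly after on-path reform observations.

Efforts other than $e^*$ have negative payoffs. Effort $e^*$ pays $f(e^*)>0$ to $H$. It pays the other types $s^2-(e^*)^2\ge0$ in the first profile and at most $0$ in the second. All types therefore play best replies.

In both profiles $U_H=U_{NG}+2ae^*$. The status quo and efforts $e\le e^*$ pay $H$ at most $2ae^*$ more than they pay $(N,G)$, so $(N,G)$ is willing whenever $H$ is. Type $H$ is never willing to choose $e>e^*$, since $f$ is strictly decreasing beyond $a$. Lemma \ref{L:belief}(ii) thus applies to every off-path observation.

\medskip\noindent\textbf{Characterization.} Fix any equilibrium. If $U_B>0$, the bad-state types both reform for sure, with the one effort that solves $s^2-e^2=U_B$. Consequently,
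\begin{equation}\label{eq:cancel}
\text{if } U_B>0,\text{ the bad-state types cancel out of } D.
\end{equation}

\textit{Step 1: every on-path reform observation leads to retention.} Suppose one at effort $e$ leads to replacement. It is not good news, so a noncongruent type produces it. By Lemma \ref{L:q}, this type also produces the other outcome, which leads to retention. He must therefore be $(N,G)$, and $0<e<1$. His payoff is nonnegative and less than $s^2-e^2$, so $e<s$. If a bad-state type chooses $e$, Lemma \ref{L:q} gives $U_B=s^2-e^2>0$, and \eqref{eq:cancel} applies. In either case only the good state contributes to $D$ at $e$, so for some number $d$,
\[
D(e,S)=ed,\qquad D(e,F)=(1-e)d.
\]
The two outcomes are the same kind of news and must be treated alike, a contradiction.

\medskip
Write $U_{NG}=s^2-\ell^2$ with $\ell\in[0,s]$. By Step 1, if $(N,G)$ reforms he uses effort $\ell$. If $H$ reforms he uses at least $\ell$, because $(N,G)$ can copy him.

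\medskip
\textit{Step 2: $\ell\le1$ and $U_B\ge s^2-\ell^2$.} This is immediate if $\ell=s\le1$. If $\ell<\min\{s,1\}$, then $(N,G)$ reforms, his failures lead to retention, and the bad-state types can copy him. The remaining case has $\ell\ge1$ and $s>1$. By Step 1, a reform chosen in a given state then pays both types in that state at least $s^2-1>0$. So these two types make the same policy choice, and $D(q)=0$. If $q$ were on the path, neutral news would lead to replacement. Every on-path reform observation would then be good news, although $D$ sums to zero. Thus every type reforms, which gives $\ell=1$ and $U_B\ge s^2-1$.

\medskip
\textit{Step 3: the common effort.} Let $e^*=\max\{a,\ell\}$, the unique maximizer of $f$ on $[\ell,1]$. By Step 2, no type other than $H$ strictly gains from $e^*$, even with certain retention. Suppose $U_H<f(e^*)$. Then each outcome that $H$ can produce at $e^*$ leads to retention, by Step 1 if it is on the path and by Lemma \ref{L:belief}(i) otherwise. He could earn $f(e^*)$, a contradiction. Hence $U_H\ge f(e^*)$, which is positive because $a\le e^*\le s$. So $H$ reforms for sure, with effort $e^*$.

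If $\ell<s$, then $U_B\ge U_{NG}>0$ and every type reforms for sure. This would apply if $\ell<a$, by \eqref{eq:order}. But then $(N,G)$ would use $\ell$ while $H$ would not, and by \eqref{eq:cancel} failure at $\ell$ would be bad news, contrary to Step 1. Therefore $e^*=\ell\in[a,\min\{s,1\}]$, which completes part 2.\qed

\subsection{Proof of Proposition \ref{P:W}}
In every equilibrium under $ST$ or $FT$, type $H$ reforms for sure with effort at least $a$. So $\Pr(\text{success})\ge\pi\phi a$. Optimal retention gives $\Delta=\sum_z\max\{D(z),0\}\ge0$. If $(N,G)$ ever succeeds, the first inequality is strict. If he never does, success is good news and the second is strict. By \eqref{eq:w}, $w>2\pi\phi a-1=w^{NT}$.

The responsive equilibrium has $w^{ST}=\phi[2(b+\pi a)-1+\beta a]$. The semi-responsive and unresponsive equilibria have $w^{FT}=\phi[\pi(2s-1)+\beta]$ and $w^{FT}=2\phi e^*-1$. Subtracting $w^{ST}$ gives, respectively, $\phi$ times the left side of \eqref{eq:SS} and the left side of \eqref{eq:US}.

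In our notation, Condition M reads $a\le s$, $a<1/3$ and $|b-(1-a)|<\sqrt{1-3a}$. The first requirement follows from \eqref{eq:order}. The other two together say $(a+b-1)^2<1-3a$, which is $(a+b)^2<s^2$.

The left side of \eqref{eq:SS} tends to infinity with $\alpha$, and tends to $2(s-a-b)$ as $\pi\to1$. This gives the sufficient conditions in part 1. Under Condition M, an effort $e^*$ close to $s$ exceeds $a+b$. The left side of \eqref{eq:US} is then at least $2\phi(1-\pi)a-(1-\phi)-\beta\phi a$, which is positive for $\phi$ near $1$ and small $\alpha$.\qed

\section{Model Robustness}\label{app:rob}
Nothing in this appendix is needed for the proofs above.

\subsection{Differences from the original statements}

\textit{Uniqueness under $ST$.} Liu's assumptions allow $R=2\sqrt{v/\lambda}$, that is, $a=b^2$. Proposition \ref{P:ST} exhibits a continuum of equilibria there. Everywhere else the original statement holds unchanged.

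\medskip\noindent\textit{Existence under $FT$.} The first case of Liu's Proposition 3 assumes $R<\lambda v^2+v$, that is, $s<a$. By \eqref{eq:order}, this case is empty under the standing assumptions. The second case calls for effort $s$, which can exceed $1$. For example, $(\lambda,v,R)=(1,0.1,1.6)$ satisfies the assumptions and has $s^2=1.5$. By Proposition \ref{P:FT}, every type then reforms in every equilibrium. We read the printed endpoint $\sqrt{R-v}$ as $s$, in agreement with Liu's appendix.

\medskip\noindent\textit{Further equilibria under $FT$.} Liu's proof, though not the proposition, asserts that the two families in part 1 of Proposition \ref{P:FT} are exhaustive. Each can be modified. In the semi-responsive equilibrium, the indifferent type $(C,B)$ may join $H$ at effort $s$, and reform remains good news. In an unresponsive equilibrium, both bad-state types may use an effort $e<e^*$ with $e^2+2be\ge(e^*)^2$. Failure at $e$ is then neutral and leads to retention, while success at $e$ is off the path and leads to replacement. The inequality keeps the good-state types from moving to $e$. Neither change affects $U_H$ or $U_{NG}$, so the off-path belief $\mu=0$ remains admissible.

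\medskip\noindent\textit{The welfare ranking.} Liu's Proposition 4 asserts that $ST$ is preferred whenever the listed sufficient conditions fail. Take
\[
(\lambda,v,R)=(1,0.35,1.2),\qquad \pi=0.5,\qquad \phi=0.9,\qquad \alpha=0.14.
\]
The assumptions hold, and Condition M fails because $a>1/3$. Since $s^2=0.85$, there is an unresponsive equilibrium with $e^*=0.9$. Here $\beta=0.1$, and the left side of \eqref{eq:US} equals $0.225-0.1-0.0315>0$. The principal strictly prefers $FT$.

\subsection{Tie-breaking}
Suppose the principal could respond differently to two observations that both leave her belief at $\pi$. Propositions \ref{P:NT} and \ref{P:ST}, part 1 of Proposition \ref{P:FT}, and comparisons \eqref{eq:SS} and \eqref{eq:US} keep their proofs. Part 2 of Proposition \ref{P:FT} becomes false, so Liu's specification of retention as a function of the posterior matters.

To see this, take $a=0.05$ and $b=0.5$ under $FT$. Let both good-state types reform with effort $0.55$, and let both bad-state types keep the status quo. All on-path news is neutral. Let the principal retain after success at $0.55$, and replace after the status quo, after any failure, and after success at lower efforts. After success at higher efforts, she responds to any admissible belief. Then $U_B=0$, $U_{NG}=0.1975$ and $U_H=0.2525$. No deviation pays, since effort above $a+b=0.55$ is unprofitable even if success is rewarded.

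These beliefs can be chosen admissibly. Because $U_{NG}>0$ and $U_H>2a$, \eqref{eq:pay} shows that no type gains more than $(N,B)$ from an off-path effort, so failure there may be attributed to him. Success below $0.55$ may be attributed to $(N,G)$ by Lemma \ref{L:belief}(ii). Retention thus rewards success although effort is visible.

\end{appendices}
\end{document}
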